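# Coded Distributed Computing via Combinatorial Designs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC), $K$ workers compute $Q$ output functions of $N$ files, with each file stored at $r$ workers and each function computed at $s$ workers. Cheng, Wu, Li and Wu showed that a $t$-design on $N$ points, with $t\ge2$ and block size less than $N$, yields a binary scheme with $s=r$, $Q=N$ and communication load $(N-1)/(2N)$. They also showed that, as $r/K\to0$, this load is asymptotically optimal among one-shot linear schemes in which all workers store equally many files. We give a shorter proof of this result. Their scheme is verified by one matrix identity, without dual designs or intersection numbers. The lower bound follows by looking at a single symbol of each signal, without an optimization problem. The same argument covers their scheme from group divisible designs. Finally, we remove the one-shot linear restriction from the lower bound by a double count of mutual information. That bound also follows from a known converse, but our proof avoids its induction.

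## I. Introduction

The workers of a MapReduce system must exchange intermediate values before they can compute their outputs, and this exchange can dominate the running time. Coded distributed computing (CDC), due to Li *et al.* [2], stores each file at $r$ workers so that one coded broadcast can serve several receivers. In the cascaded setting each output function is also replicated, at $s$ workers. The cost of a scheme is its communication load, the normalized number of bits broadcast.

### A. Research Motivation

The scheme in [2] needs $\binom Kr$ files and $\binom Ks$ output functions. The hypercube scheme of Woolsey, Chen and Ji [3] needs fewer, but still exponentially many in $r$. Cheng, Wu, Li and Wu [1] obtained much smaller numbers from $t$-designs. Their main result [1, Theorem 1 and Corollary 1] is a scheme with $s=r$ and load $(N-1)/(2N)$ that is asymptotically optimal under one-shot linear delivery when $r/K\to0$. Related schemes were later built from almost difference sets [4], and the one-shot bound of [1] was applied again in [5].

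The proof in [1] has two halves. The first passes to the dual design, computes the intersection numbers of its blocks, and determines which intermediate values are requested. The second divides the receivers of a signal according to the symbol they decode and solves an optimization problem for the sizes of the parts. It then compares the optimum with the multicast gain of each scheme.

The second half could instead be deduced from the converse of Yu *et al.* [6, Lemma 1], found independently by Krishnan, Natarajan and Lalitha [7, Theorem 1]. That converse holds for arbitrary delivery, but its proof is an entropy induction over sets of workers, extending the one in [2]. We know of no earlier proof that is shorter than these two routes.

### B. Contribution and Organization

Throughout, as in [1], all workers store the same number of files.

- We prove the main result of [1] in full (Theorem 1). The scheme amounts to broadcasting $\mathbf V\oplus\mathbf V^{\mathsf T}$, where $\mathbf V$ is the matrix of intermediate values. The one-shot lower bound comes from the fact that each receiver of a signal either holds or needs any given symbol in it. A small change gives the result for group divisible designs (Theorem 2).
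- We extend the lower bound to arbitrary encoders and decoders without induction (Theorem 3). The tool is the chain-rule argument behind Shearer's lemma [8], which we write out in full.

The placements and the transmitted signals are those of [1], so on the achievability side we only shorten the verification. The inequality in Theorem 3 is a consequence of [6], [7], and only its proof is offered as new.

Sections II and III set up the model and the designs. Section IV states the results, and Section V proves them. Section VI treats arbitrary delivery and the case $r\ne s$, and Section VII concludes.

### C. Notations

We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for bitwise XOR. The transpose of a matrix $\mathbf V$ is $\mathbf V^{\mathsf T}$. Entropy $H$ and mutual information $I$ are measured in bits and appear only in Appendix A.

## II. Problem Formulation

We use the model of [1]. A $(K,r,s,N,Q)$ scheme has $K$ workers, $N$ files and $Q$ output functions. Function $y\in[Q]$ is computed from the intermediate values $v_{y,1},\dots,v_{y,N}\in\mathbb F_2^T$, where $v_{y,x}$ is obtained from file $x$.

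File $x$ is stored by a set $\mathcal D_x$ of $r$ workers, and function $y$ is assigned to a set $\mathcal A_y$ of $s$ workers. Every worker stores $M$ files, so $M/N=r/K$. We assume $M<N$, since otherwise nothing has to be sent.

- **Map phase.** Worker $k$ computes the values it *holds*, $\mathcal I_k=\{v_{y,x}:k\in\mathcal D_x\}$.
- **Shuffle phase.** Worker $k$ broadcasts an $l_k$-bit message $X_k$ that is a function of $\mathcal I_k$.
- **Reduce phase.** From $\mathcal I_k$ and the messages, worker $k$ recovers the values it *needs*, $\mathcal J_k=\{v_{y,x}:k\in\mathcal A_y\setminus\mathcal D_x\}$. Recovery must succeed for every choice of the intermediate values.

A worker lacks $N-M$ values for each function assigned to it, so $\sum_k|\mathcal J_k|=sQ(N-M)$. The *multicast gain* $g$ and the *communication load* $L$ are
$$
g=\frac{sQ(N-M)T}{\sum_k l_k},\qquad
L=\frac{\sum_k l_k}{QNT}=\frac sg\Big(1-\frac rK\Big).\tag{1}
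$$

A scheme is *one-shot linear* if it has the following form, which is the one analyzed in [1, Appendix B]. The intermediate values are cut into symbols of a finite field. Each message is a list of *signals*, each a linear combination of symbols held by the sender. A worker obtains each symbol it needs from one signal in which it holds all the other symbols.

Let $L^*(K,r,s)$ be the infimum of the load over all schemes with the given $K,r,s$. Here $N,Q,T$, the placement and the function assignment are free, subject to equal storage. Let $L^*_{\text{one-shot}}(K,r,s)$ be the same infimum over one-shot linear schemes.

## III. Preliminary: Combinatorial Design Structures

The following notions are standard [11]. Repeated blocks are allowed, and $\lambda\ge1$.

**Definition 1.** Let $2\le t\le M<N$. A *$t$-$(N,M,\lambda)$ design* is a family of $M$-subsets of $[N]$, called blocks, such that each $t$-subset of $[N]$ lies in exactly $\lambda$ blocks.

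**Definition 2.** Let $2\le t\le M\le m$ and $M<N=mq$. Divide $[N]$ into $m$ groups of size $q$, and call a set *transversal* if it meets each group at most once. A *$t$-$(m,q,M,\lambda)$ group divisible design* (GDD) is a family of transversal $M$-sets, called blocks, such that each transversal $t$-set lies in exactly $\lambda$ blocks.

A $t$-design is the case $q=1$, $m=N$. Count the pairs consisting of a block and a $t$-subset of it, first in total and then with the subset containing a given point. This shows that the number of blocks and the number of blocks through each point are
$$
K=\frac{\lambda\binom mt q^t}{\binom Mt},\qquad
r=\frac{\lambda\binom{m-1}{t-1}q^{t-1}}{\binom{M-1}{t-1}}.\tag{2}
$$

Two points in different groups extend to a transversal $t$-set, so they lie in a common block. In a $t$-design this applies to every pair of points. We use no other property of designs.

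## IV. Main Results

The first theorem contains Theorem 1 of [1] and the first part of its Corollary 1.

**Theorem 1 ($t$-design scheme).** *Suppose that a $t$-$(N,M,\lambda)$ design exists, where $2\le t\le M<N$. Put $K=\lambda\binom Nt/\binom Mt$ and $r=\lambda\binom{N-1}{t-1}/\binom{M-1}{t-1}$. Then there is a one-shot linear $(K,r,r,N,N)$ scheme over $\mathbb F_2$ with load*
$$
L_{t\text{-Design}}=\frac{N-1}{2N}.
$$
*Moreover,*
$$
1\le\frac{L_{t\text{-Design}}}{L^*_{\text{one-shot}}(K,r,r)}<\frac K{K-r},\tag{3}
$$
*so the ratio tends to $1$ along any sequence of designs with $r/K\to0$.*

The second contains Theorem 2 of [1] and the rest of its Corollary 1.

**Theorem 2 ($t$-GDD scheme).** *Suppose that a $t$-$(m,q,M,\lambda)$ GDD as in Definition 2 exists, and define $K$ and $r$ by (2). Then there is a one-shot linear $(K,r,r,mq,mq)$ scheme over $\mathbb F_2$ with load*
$$
L_{t\text{-GDD}}=\frac12+\frac{q-2}{2mq}.
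$$
*Moreover,*
$$
1\le\frac{L_{t\text{-GDD}}}{L^*_{\text{one-shot}}(K,r,r)}<\Big(1+\frac1m\Big)\frac K{K-r}.\tag{4}
$$
*Since $r/K=M/(mq)$, the ratio tends to $1$ when $m\to\infty$ with $M$ fixed.*

### A. The Multicast Gain under One-shot Linear Delivery

For any scheme, let $\omega$ be the largest number of workers that hold or need a single intermediate value:
$$
\omega=\max_{y,x}|\mathcal A_y\cup\mathcal D_x|\le\min\{r+s,K\}.
$$
Both optimality statements rest on the following bound, which contains [1, Lemma 7].

**Lemma 1.** *Every one-shot linear scheme satisfies $g\le\omega-1$. In particular, $g\le\min\{r+s-1,K-1\}$.*

### B. Comparison with the Earlier Proof

Table I shows what replaces each step of the proof in [1].

**Table I.** Steps in the two proofs.

| Step | Proof in [1] | Proof in Section V |
|---|---|---|
| Existence of senders | Dual designs and their intersection numbers (Lemmas 5 and 6, Appendix A) | A transversal pair extends to a transversal $t$-set |
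| Decoding | Classification of the requested values (Proposition 2, Appendix F), then XOR cancellation | XOR cancellation alone, as identity (5) |
| Bound on the gain | Partition of the receivers and a constrained maximization (Appendix B) | One symbol of each signal |
| Asymptotic optimality | Gain of each scheme and a limit computation for each (Appendix C) | Direct comparison with $\frac12(1-r/K)$ |

## V. Proofs of Theorem 1 and Theorem 2

### A. Proof of Lemma 1

Take a nonzero signal and fix any one symbol that occurs in it, say a symbol of $v_{y,x}$. A worker that decodes from this signal either holds the fixed symbol or is decoding it, so it belongs to $\mathcal A_y\cup\mathcal D_x$. The sender also belongs to this set and decodes nothing from the signal. Hence each signal serves at most $\omega-1$ workers, with one symbol each, and $g\le\omega-1$. ∎

### B. Proof of Theorem 1

Take one worker for each block $\mathcal B$. Let it store the files and compute the functions indexed by $\mathcal B$. By (2), the parameters are $(K,r,r,N,N)$. In the $N\times N$ matrix $\mathbf V=(v_{y,x})$, this worker holds the columns indexed by $\mathcal B$ and must learn the rows indexed by $\mathcal B$.

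The workers broadcast $\mathbf S=\mathbf V\oplus\mathbf V^{\mathsf T}$. This matrix is symmetric with zero diagonal, so only the $\binom N2$ entries above the diagonal are sent. The entry $v_{y,x}\oplus v_{x,y}$ is sent by one worker whose block contains $x$ and $y$. Every worker then decodes, entry by entry, from
$$
\text{row }y\text{ of }\mathbf V=(\text{row }y\text{ of }\mathbf S)\oplus(\text{column }y\text{ of }\mathbf V)^{\mathsf T}.\tag{5}
$$
The scheme is one-shot linear over $\mathbb F_2$, and its load is $\binom N2/N^2=(N-1)/(2N)$.

By Lemma 1, every one-shot linear scheme with $s=r$ has $g<2r$. Therefore (1) gives
$$
L^*_{\text{one-shot}}(K,r,r)\ge\frac12\Big(1-\frac rK\Big).\tag{6}
$$
Since $L^*_{\text{one-shot}}(K,r,r)\le L_{t\text{-Design}}<\frac12$, this proves (3). ∎

**Example 1.** The translates of $\{1,2,4\}$ modulo $7$ form a $2$-$(7,3,1)$ design, the running example of [1]. The $21$ entries of $\mathbf S$ above the diagonal give load $3/7$. The value $v_{1,2}$ is held or needed by the five workers whose blocks contain $1$ or $2$. One of them sends $v_{1,2}\oplus v_{2,1}$ and the other four decode from it, so this signal meets the bound in Lemma 1.

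### C. Proof of Theorem 2

Use the same scheme with $N=mq$, with one change. If $x\ne y$ lie in the same group, then no block contains both. For such a pair, a worker storing file $x$ sends $v_{y,x}$ and a worker storing file $y$ sends $v_{x,y}$. All other needed values are decoded from (5) as before, so the scheme is still one-shot linear.

The change costs one extra transmission for each of the $m\binom q2$ pairs inside groups. The load is therefore
$$
\frac{\binom N2+m\binom q2}{N^2}=\frac12+\frac{q-2}{2mq}<\frac12\Big(1+\frac1m\Big).
$$
Together with (6), this proves (4). ∎

## VI. Extensions

Nothing in this section is needed for Theorems 1 and 2.

### A. Arbitrary Delivery

The proof of Lemma 1 charges each signal to one intermediate value. For a general code, the chain rule makes such a charge instead, by distributing the entropy of the messages among the intermediate values. This gives the next theorem, proved in Appendix A.

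**Theorem 3.** *Every scheme in the model of Section II satisfies $g\le\omega-1$. Consequently (3) and (4) remain true with $L^*$ in place of $L^*_{\text{one-shot}}$.*

**Remark 1.** The converse of [6], [7] states that
$$
\sum_k l_k\ge T\sum_{(y,x):\,\mathcal A_y\not\subseteq\mathcal D_x}\frac{|\mathcal A_y\setminus\mathcal D_x|}{|\mathcal A_y\cup\mathcal D_x|-1}.
$$
It implies Theorem 3 and is finer when the denominators vary. We do not use it.

For $t=2$ and $\lambda=1$ the bound is attained, as Appendix B shows.

**Corollary 1.** *Fix the placement and the function assignment given by a $2$-$(N,M,1)$ design as in Section V-B. The least load over all encoders and decoders is exactly $(N-1)/(2N)$.*

### B. Case $r\ne s$

The remaining scheme of [1] can also be verified without the dual design.

**Proposition 1 ([1, Theorem 3]).** *Under the hypothesis of Theorem 1, and with the same $K$ and $r$, there is a $\big(K,r,s,N,\binom N{t-1}\big)$ scheme with $s=\lambda(N-t+1)/(M-t+1)$ and load $(N-t+1)/(Nt)$.*

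*Proof.* Keep the placement. Index the functions by the $(t-1)$-subsets $\mathcal C$ of $[N]$, and assign $\mathcal C$ to the blocks that contain it. Counting the pairs $(x,\mathcal B)$ with $x\notin\mathcal C$ and $\mathcal C\cup\{x\}\subseteq\mathcal B$ gives $s(M-t+1)=\lambda(N-t+1)$.

For each $t$-set $\mathcal T$, one worker whose block contains $\mathcal T$ sends $\bigoplus_{z\in\mathcal T}v_{\mathcal T\setminus\{z\},z}$. A worker that needs $v_{\mathcal C,x}$ stores every file in $\mathcal C$ but not file $x$. It therefore holds all the other terms of the signal for $\mathcal T=\mathcal C\cup\{x\}$. The load is $\binom Nt/\big(N\binom N{t-1}\big)=(N-t+1)/(Nt)$. ∎

## VII. Conclusion

The main result of [1] follows from two facts. First, $\mathbf V\oplus\mathbf V^{\mathsf T}$ converts each column of $\mathbf V$ into the corresponding row, at load less than $\frac12$. Second, when $s=r$, at most $2r$ workers hold or need any one value, which under equal storage forces load at least $\frac12(1-r/K)$. The design serves only to fix the parameters and to supply a sender for each pair of files.

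## Appendix A. Proof of Theorem 3

List the intermediate values as $U_1,\dots,U_{QN}$ in any order, and take them independent and uniform on $\mathbb F_2^T$. Put $X=(X_1,\dots,X_K)$ and give $U_i$ the weight
$$
a_i=I(X;U_i\mid U_1,\dots,U_{i-1})=T-H(U_i\mid X,U_1,\dots,U_{i-1})\ge0.
$$
Since $X$ is a function of the $U_i$, the chain rule gives $\sum_i a_i=H(X)$.

Let $\mathcal P_k$ be the set of indices of the values that worker $k$ holds or needs. Then
$$
\begin{aligned}
H(X_k)+|\mathcal J_k|T
&\le I(X;\mathcal I_k)+I(X;\mathcal J_k\mid\mathcal I_k)\\
&=\sum_{i\in\mathcal P_k}\Big(T-H\big(U_i\mid X,(U_j)_{j\in\mathcal P_k,\,j<i}\big)\Big)\\
&\le\sum_{i\in\mathcal P_k}a_i.
\end{aligned}\tag{7}
$$
In the first line, $I(X;\mathcal I_k)\ge H(X_k)$ because $X_k$ is part of $X$ and is a function of $\mathcal I_k$. Also $I(X;\mathcal J_k\mid\mathcal I_k)=|\mathcal J_k|T$ because $\mathcal J_k$ is independent of $\mathcal I_k$ and is determined by $(X,\mathcal I_k)$. The second line expands $I(X;\mathcal I_k,\mathcal J_k)$ by the chain rule. The third holds because conditioning does not increase entropy.

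Now sum (7) over $k$. Each index lies in at most $\omega$ of the sets $\mathcal P_k$, and $\sum_kH(X_k)\ge H(X)$. Hence
$$
H(X)+sQ(N-M)T\le\omega H(X).
$$
Since $H(X)\le\sum_k l_k$, we obtain $g\le\omega-1$. Thus (6) holds for $L^*$, and so do (3) and (4). ∎

The last two lines of (7), summed over $k$, follow Llewellyn and Radhakrishnan's proof of Shearer's lemma [8]; see [10]. The corresponding inequality for relative entropy is [9, Corollary 2.8].

## Appendix B. Proof of Corollary 1

For $x\ne y$ exactly one block contains both points, so $|\mathcal A_y\cup\mathcal D_x|=2r-1$. For $x=y$ the union has size $r$. Thus $\omega=2r-1$.

Here $r=(N-1)/(M-1)$ and $r-1=(N-M)/(M-1)>0$. By (1) and Theorem 3, every scheme with this placement and assignment has
$$
L\ge\frac r{2(r-1)}\cdot\frac{N-M}N=\frac{N-1}{2N}.
$$
The scheme of Section V-B attains this value. ∎
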